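\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}

\title{Regularity of Wasserstein-Bregman divergence via reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a distribution by gradient descent calls for a loss that depends regularly on the parameters. A theorem of Guo, Hong and Yang says that the Wasserstein-Bregman divergence between a target and a generated distribution is continuous and almost everywhere differentiable in the parameters of the generator. Existing arguments rest on the gluing lemma or on Kantorovich duality. We give a short proof that uses no theorem of optimal transport. It reweights two independent samples by an explicit finite sum and takes one expectation. We also show by counterexamples that two hypotheses, used in the original proof but not spelled out in its statement, cannot be dropped.
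\end{abstract}

\section{Introduction}

Many learning methods fit a distribution by minimizing a divergence. A generator $g_\theta$ turns a random input $Z$ into a sample with law $\PP_\theta$, and $\theta$ is adjusted to bring $\PP_\theta$ close to a target $\QQ$. For a gradient method to make sense, the divergence should be differentiable at least for almost every $\theta$.

Guo, Hong and Yang \cite{GHY} proposed for this purpose the \emph{Wasserstein-Bregman divergence} $W_{D_\phi}$, the optimal transport cost associated with a Bregman divergence $D_\phi$. We take their result on it, \cite[Theorem 3.4]{GHY}, as the main theorem of that paper; the other three theorems are treated in Section \ref{sec:other}. It states that $W_{D_\phi}(\QQ,\PP_\theta)$ is continuous in $\theta$ when $g$ is, and differentiable almost everywhere when $g$ has square-integrable local Lipschitz constants.

The difficulty is that $W_{D_\phi}$ has no triangle inequality, and that the set of couplings defining it moves with $\theta$. The original proof writes $W_{D_\phi}$ as a squared $L_2$-Wasserstein distance to a transformed distribution plus five correction terms, and then uses the triangle inequality for that distance. This suggests two questions.
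\begin{itemize}
\item Can the theorem be proved directly from the definition of $W_{D_\phi}$?
\item Which assumptions on $\phi$ and $g$ does it need?
\end{itemize}
This note answers them as follows.
\begin{itemize}
\item We deduce both parts of the theorem from one inequality, proved in a paragraph with a finite partition and Fubini's theorem (Theorem \ref{thm:main}). No optimal plan, dual potential, disintegration or auxiliary distance appears. As in \cite{GHY}, the last step is Rademacher's theorem.
\item We make explicit two assumptions of the original proof. That proof applies the inverse function theorem to $\nabla\phi$, and so treats $\phi$ as $C^2$. It also integrates the Lipschitz bound for $g$ over $z$ on a single neighborhood of $\theta$. For differentiability we keep the second assumption and weaken the first to a Lipschitz gradient; for continuity we need neither. If either is simply omitted, the differentiability claim is false (Propositions \ref{prop:nbhd} and \ref{prop:hess}).
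\end{itemize}

\subsection{Related Work}

\paragraph{Proofs by Gluing.}
The prototype is the theorem of Arjovsky, Chintala and Bottou \cite[Theorem 1]{ACB} for the $L_1$-Wasserstein distance. Like \cite{GHY}, it uses a Wasserstein triangle inequality, whose usual proof glues two couplings by disintegration. Guo, Hong, Lin and Yang \cite{GHLY} give a second proof for Bregman costs, using optimal couplings, the gluing lemma and a three-point inequality. Their statement already has a locally Lipschitz $\nabla\phi$ and a first moment in place of the second, and their key lemma is essentially our inequality \eqref{eq:key}. Eckstein and Nutz \cite{EN} obtain stability bounds for regularized costs by gluing. We claim no novelty for the statement of Theorem \ref{thm:main}.

\paragraph{Proofs by Duality.}
Houdard, Leclaire, Papadakis and Rabin \cite{HLPR} prove the Lipschitz form of \eqref{eq:key} for entropic transport with a $C^1$ cost, from duality and the regularity of the potentials. Their Hypothesis 1 explicitly takes the neighborhood of $\theta$ to be independent of $z$.

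\paragraph{Couplings on the Latent Space.}
Bousquet et al.\ \cite[Theorem 1]{BGTSS} express the transport cost as an infimum over couplings of $\QQ$ with the law of $Z$, and Le \cite{Le} uses such a reduction to compute subgradients. This identity gives \eqref{eq:key} at once, but it contains the gluing step. We borrow from it the idea of changing $\theta$ while holding $Z$ fixed.

\paragraph{Partitions and Envelopes.}
Cl\'ement and Desch \cite{CD} showed that discretization can replace disintegration in the proof of the Wasserstein triangle inequality. Our weight is an approximate gluing in that spirit, and its form is close to the block approximation of Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS}. The squeeze between Lipschitz functions that ends our proof is a version of Mal\'y's proof of Stepanov's theorem \cite{Maly}.

\section{Background}

Throughout, $\X\subset\RR^d$ is compact and $\|\cdot\|$ is the Euclidean norm.

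\subsection{Bregman Divergence}

\begin{definition}
The \emph{Bregman divergence} of a differentiable, strictly convex $\phi:\RR^d\to\RR$ is
\[
D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
\]
\end{definition}

A differentiable convex function has a continuous gradient \cite[Corollary 25.5.1]{Rock}. Let $M$ be the maximum of $\|\nabla\phi\|$ on the convex hull of $\X$. For $x,y,y'\in\X$,
\[
D_\phi(x,y')-D_\phi(x,y)=\phi(y)-\phi(y')+\langle\nabla\phi(y),y'-y\rangle+\langle\nabla\phi(y)-\nabla\phi(y'),x-y'\rangle ,
\]
and therefore
\begin{equation}\label{eq:rho}
D_\phi(x,y')-D_\phi(x,y)\le\rho(y,y'):=2M\|y-y'\|+\operatorname{diam}(\X)\,\|\nabla\phi(y)-\nabla\phi(y')\| .
\end{equation}
On $\X\times\X$ the function $\rho$ is symmetric, bounded, uniformly continuous, and zero on the diagonal.

\subsection{Wasserstein-Bregman Divergence}

\begin{definition}
For Borel probability measures $\QQ,\PP$ on $\X$, let $\Pi(\QQ,\PP)$ be the set of their couplings. The \emph{Wasserstein-Bregman divergence} is
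\[
W_{D_\phi}(\QQ,\PP)=\inf_{\gamma\in\Pi(\QQ,\PP)}\int D_\phi(x,y)\,d\gamma(x,y).
\]
\end{definition}

Its values lie between $0$ and the maximum of $D_\phi$ on $\X\times\X$.

\section{Main Results}

Fix a distribution $\QQ$ on $\X$ and a random element $Z$ of an arbitrary measurable space $\mathcal Z$. For $\theta\in\RR^m$ let $g_\theta:\mathcal Z\to\X$ be measurable, and write
\[
Y_\theta=g_\theta(Z),\qquad \PP_\theta=\text{the law of }Y_\theta,\qquad F(\theta)=W_{D_\phi}(\QQ,\PP_\theta).
\]

\subsection{Continuity and Differentiability}

We use Rademacher's theorem in the following form: a Lipschitz function $\RR^m\to\RR$ is differentiable almost everywhere \cite[3.1.6]{Fed}.

\begin{theorem}\label{thm:main}
For all $\theta,\eta\in\RR^m$,
\begin{equation}\label{eq:key}
|F(\eta)-F(\theta)|\le\EE\,\rho(Y_\theta,Y_\eta).
\end{equation}
Moreover:
\begin{enumerate}
\item If $\theta\mapsto g_\theta(z)$ is continuous for each $z$, then $F$ is continuous.
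\item Suppose that $\nabla\phi$ is Lipschitz on $\X$, as it is when $\phi\in C^2$. Suppose that every $\theta$ has a neighborhood $U_\theta$ such that
\[
\|g_\eta(z)-g_\theta(z)\|\le L(\theta,z)\,\|\eta-\theta\|\qquad(\eta\in U_\theta,\ z\in\mathcal Z),
\]
where $\EE L(\theta,Z)<\infty$. Then $F$ is differentiable almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ and $\gamma\in\Pi(\QQ,\PP_\theta)$, and draw $(X,Y)\sim\gamma$ independently of $Z$. Cut $\X$ into finitely many Borel cells $A$, so small that $\rho\le\epsilon$ on each $A\times A$, and put
\[
w=\sum_{A:\ \PP_\theta(A)>0}\frac{\one\{Y\in A\}\,\one\{Y_\theta\in A\}}{\PP_\theta(A)} .
\]
Both $Y$ and $Y_\theta$ have law $\PP_\theta$. Hence averaging $w$ over $Z$ alone, or over $(X,Y)$ alone, gives $1$ almost surely. By Fubini's theorem, $w$ is a probability density, and reweighting by it changes neither the law of $(X,Y)$ nor that of $Z$. In particular, the reweighted law of $(X,Y_\eta)$ belongs to $\Pi(\QQ,\PP_\eta)$. Where $w>0$ we have $\rho(Y,Y_\theta)\le\epsilon$, so two uses of \eqref{eq:rho} give
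\[
F(\eta)\le\EE\big[wD_\phi(X,Y_\eta)\big]
\le\EE\big[w\big(D_\phi(X,Y)+\epsilon+\rho(Y_\theta,Y_\eta)\big)\big]
=\int D_\phi\,d\gamma+\epsilon+\EE\,\rho(Y_\theta,Y_\eta).
\]
Take the infimum over $\gamma$ and $\epsilon$, and then exchange $\theta$ and $\eta$. This proves \eqref{eq:key}.

\emph{Part 1.} As $\eta\to\theta$, the right side of \eqref{eq:key} tends to $0$ by bounded convergence.

\emph{Part 2.} Now $\rho(y,y')\le C\|y-y'\|$ for a constant $C$, so \eqref{eq:key} gives
\begin{equation}\label{eq:lip}
|F(\eta)-F(\theta)|\le C\,\EE[L(\theta,Z)]\,\|\eta-\theta\|\qquad(\eta\in U_\theta).
\end{equation}
Since $F$ is bounded, for each integer $n\ge1$ the functions
\[
u_n(\theta)=\inf_\eta\{F(\eta)+n\|\eta-\theta\|\},\qquad
v_n(\theta)=\sup_\eta\{F(\eta)-n\|\eta-\theta\|\}
\]
are finite and $n$-Lipschitz, with $u_n\le F\le v_n$. By Rademacher's theorem, at almost every $\theta$ all of them are differentiable. Fix such a $\theta$. By \eqref{eq:lip} and boundedness, some $n$ satisfies $|F(\eta)-F(\theta)|\le n\|\eta-\theta\|$ for all $\eta\in\RR^m$, and then $u_n(\theta)=F(\theta)=v_n(\theta)$. Thus $v_n-u_n$ has a minimum at $\theta$, so the two gradients agree there, and the squeezed function $F$ is differentiable at $\theta$.
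\end{proof}

\textit{Remark}: The condition $\EE L(\theta,Z)^2<\infty$ of \cite{GHY} implies ours, and no regularity in $z$ is needed. The functions $u_n,v_n$ are there only because the Lipschitz bound is centered at $\theta$, as it is in \cite{GHY}. Such a bound does not make a function locally Lipschitz: consider $\theta^2\sin(\theta^{-2})$. If the bound holds between any two points of $U_\theta$, then so does \eqref{eq:lip}, and Rademacher's theorem applies to $F$ directly.

\subsection{Two Hypotheses That Cannot Be Dropped}

Nothing in this subsection is needed for the proof above. Its purpose is to show that the differentiability claim of \cite{GHY} fails without the assumptions used in its proof. In both examples $d=m=1$, $\X=[0,1]$ and $\QQ$ is a point mass $\delta_x$, so that $F(\theta)=\EE D_\phi(x,Y_\theta)$.

\begin{proposition}\label{prop:nbhd}
Part 2 fails if the neighborhood may depend on $z$. This is so even if $\phi(y)=y^2$, the map $g$ is jointly $L(\theta,z)$-Lipschitz near each $(\theta,z)\in\RR^2$, and $\EE L(\theta,Z)^2<\infty$ for every $\theta$.
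\end{proposition}

\begin{proof}
For each $n\ge1$, remove from $\RR$ the open intervals of radius $8^{-n}$ centered at the multiples of $2^{-n}$. The remaining set $S$ is closed and $1$-periodic, with measure at least $1-2\sum_{n\ge1}4^{-n}=1/3$ per period. Let $r(\theta)=\operatorname{dist}(\theta,S)\le1/2$. Take $\QQ=\delta_0$, let $Z$ be exponential with mean $6$, and set
\[
g_\theta(z)=\min\{1,(e^zr(\theta)-1)_+\}.
\]
Near a point with $e^zr(\theta)\notin[1,2]$ the map $g$ is constant. At any other point, $e^z\le2/r(\theta)$ and $e^zr(\theta)\le2$. Since $r$ is $1$-Lipschitz, we may take $L(\theta,z)=0$ for $\theta\in S$ and $L(\theta,z)=3/r(\theta)$ otherwise. These constants do not depend on $z$, so all their moments are finite.

Let $\theta\in S$, so that $F(\theta)=0$, and let $t_n$ be a nearest multiple of $2^{-n}$. Then $0<|t_n-\theta|\le2^{-n}$ and $r(t_n)\ge8^{-n}$. Hence
\[
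\frac{F(t_n)-F(\theta)}{|t_n-\theta|}\ge2^n\Pr\{e^Z\ge2\cdot8^n\}=2^{n/2-1/6}\longrightarrow\infty .
\]
So $F$ is differentiable at no point of $S$.
\end{proof}

\textit{Remark}: Neighborhoods depending on $z$ are harmless if $L$ is jointly measurable and $\theta\mapsto\EE L(\theta,Z)$ is locally bounded. Indeed, if $\eta\mapsto g_\eta(z)$ is $L(\theta,z)$-Lipschitz near each $\theta$, then integration along a segment gives
\[
\EE\|Y_\eta-Y_\theta\|\le\|\eta-\theta\|\int_0^1\EE L(\theta+t(\eta-\theta),Z)\,dt .
\]
For Lipschitz $\nabla\phi$, \eqref{eq:key} then shows that $F$ is locally Lipschitz.

\begin{proposition}\label{prop:hess}
Part 2 fails without the Lipschitz condition on $\nabla\phi$. The function $F$ can be nowhere differentiable even if $g$ is $1$-Lipschitz and $\phi''$ exists and is at least $1$ everywhere.
\end{proposition}

\begin{proof}
For $n\ge1$ let $I_n\subset J_n$ be the closed intervals centered at $2^{-n}$ with radii $16^{-n}$ and $2\cdot16^{-n}$. The intervals $J_n\subset[\frac34 2^{-n},\frac54 2^{-n}]$ are disjoint. Let $k$ equal $K_n=4^n/(1-2^{-n})$ on $I_n$, equal $1$ outside $\bigcup_n J_n$, and interpolate linearly in between. Since $\int_{J_n}k\le8\cdot4^{-n}$, we have $\int_0^yk=y+O(y^2)$ as $y\to0$. Thus $\phi(y)=\int_0^y\int_0^sk(t)\,dt\,ds$ satisfies $\phi''=k\ge1$ everywhere, including at $0$.

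Take $\QQ=\delta_1$, $\Pr\{Z=n\}=2^{-n}$ and $g_\theta(n)=2^{-n}+16^{-n}\cos(16^n\theta)$. Then $|g_\theta(n)-g_\eta(n')|\le|\theta-\eta|+|n-n'|$. From $\partial_yD_\phi(1,y)=-k(y)(1-y)$ we get
\[
D_\phi(1,2^{-n}+t)=D_\phi(1,2^{-n})-4^nt+\tfrac12K_nt^2\qquad(|t|\le16^{-n}),
\]
and so
\[
F(\theta)=\text{const}-\sum_{n\ge1}8^{-n}\cos(16^n\theta)+\frac12\sum_{n\ge1}K_n512^{-n}\cos^2(16^n\theta).
\]
The second series is $C^1$, since its $n$-th term has derivative $O(8^{-n})$. The first is nowhere differentiable by Hardy's theorem \cite{Hardy}: if $0<a<1$ and $ab\ge1$, then $\sum_n a^n\cos(b^n\theta)$ has a finite derivative at no point.
\end{proof}

\section{Discussion}

\subsection{Comparison with Earlier Proofs}

Each route to the theorem compares $F(\eta)$ with $F(\theta)$, and then applies bounded convergence and Rademacher's theorem. The latter cannot be avoided, because it is a special case: for a Lipschitz $f:\RR^m\to[1,2]$, the choices $\phi(y)=y^2$, $\QQ=\delta_0$ and $g_\theta=\sqrt{f(\theta)}$ give $F=f$. The routes differ in what the comparison requires.

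\begin{center}
\begin{tabular}{l|p{0.62\textwidth}}
Route & Ingredients of the comparison\\ \hline
Original \cite{GHY} & inversion of $\nabla\phi$; decomposition into $\frac12W_2^2$ and correction terms; triangle inequality for $W_2$\\
Gluing \cite{GHLY} & existence of optimal plans; gluing lemma; three-point inequality; comparison with $W_1$\\
Duality \cite{HLPR} & duality theorem; existence and regularity of potentials\\
Latent couplings \cite{BGTSS,Le} & lifting of couplings from $\X\times\X$ to $\X\times\mathcal Z$, through conditional distributions\\
This note & a finite partition; Fubini's theorem
\end{tabular}
\end{center}

The earlier routes can be written briefly once gluing or duality is granted. The saving here is that the first paragraph of our proof replaces both that theorem and the deduction from it. Exact gluing forces $Y=Y_\theta$, typically an event of probability zero, and this is why it needs disintegration. Since $F$ is an infimum and the cost is uniformly continuous, it suffices to put $Y$ and $Y_\theta$ in the same cell. The weight does so while keeping the marginals exact, so there is also no discrete problem to pass to and return from.

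\subsection{Concentration and Weak Convergence}\label{sec:other}

The remaining theorems of \cite{GHY} do not involve transport and reduce to standard facts.
\begin{itemize}
\item Theorem 3.3 there is the second-order delta method. If $H$ is the Hessian of $\phi$ at $\theta$, then $D_\phi(\theta,\theta+h)=\frac12h^THh+o(\|h\|^2)$. So whenever $\sqrt n(\hat\theta_n-\theta)$ converges in law to $N(0,\Sigma)$, the variable $nD_\phi(\theta,\hat\theta_n)$ converges in law to $\frac12G^T\Sigma^{1/2}H\Sigma^{1/2}G$, with $G$ standard Gaussian. Diagonalizing gives the stated weighted sum of $\chi^2$ variables.

\item Theorems 3.1 and 3.2 there concern the empirical distribution $\hat p_n$ of $n$ samples from a distribution $p$ on $d$ points. They bound the probability that $D_\phi(\hat p_n,p)$, or $D_\phi(p,\hat p_n)$, exceeds its mean by $\epsilon$ by $\exp(-cn^2\epsilon^2)$, with $c>0$ independent of $n$. This is incorrect as printed. For $p=(\frac12,\frac12)$ and $\phi=\|\cdot\|^2$, both divergences have mean $1/(2n)$ and equal $\frac12$ with probability $2^{1-n}$, which contradicts the bound for $\epsilon=\frac14$ and large $n$. The proofs there show that changing one sample changes the divergence by at most $b/n$, for a constant $b$. From this the bounded difference inequality \cite{McD} gives $\exp(-2n\epsilon^2/b^2)$.
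\end{itemize}

\subsection{Future Work}

The proof of Theorem \ref{thm:main} uses the cost only through \eqref{eq:rho}. Part 1 therefore holds for every continuous cost on $\X\times\X$, and part 2 holds if the cost is also Lipschitz in its second argument, uniformly in the first. The Kullback-Leibler cost on the closed simplex is not covered, since there $\nabla\phi$ blows up at the boundary. It would be useful to have conditions on the generator that handle this case and are easy to check for softmax networks.

\end{document}
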